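\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\Bras}{B_{\text{\rm RAS-imp}}}
\newcommand{\Bh}{B_{\rm hybrid}}
\newcommand{\Eh}{E_{\rm hybrid}}

\title{An Edge Multiscale Hybrid Schwarz Preconditioner with Minimal Overlap for Helmholtz Problems on Cartesian Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
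\maketitle

\begin{abstract}
We study the hybrid Schwarz method that combines restricted additive Schwarz with impedance conditions (RAS-imp) and an edge multiscale coarse space, when each subdomain is extended by only one layer of elements. In this regime, the contraction theorem of Fu, Gong, Li and Wang asks for more edge functions than there are fine-grid nodes on the edges. We consider the constant-coefficient Helmholtz impedance problem in the unit square or cube, multilinear elements on a uniform grid with $kh\le1/96$, and cubic subdomains of any size $H\in[4h,1/2]$ whose interior Dirichlet problems are uniquely solvable. From graded piecewise polynomial edge data we build a coarse space of dimension $O(k/H+H^{-2}|\log h|^2)$ in two dimensions and $O(k^2/H+H^{-2}h^{-1}|\log h|)$ in three.

We prove that the hybrid iteration with this space converges, and that GMRES reaches a fixed tolerance in $O((kh)^{-1/3}|\log h|)$ steps. One further local correction, based on a convolution on each face, makes the iteration a contraction with factor $1/2$, uniformly in $k$, $h$ and $H$. We also show that a coarse space alone cannot do this. If $kh$ is small and $H/h$ is large compared with $|\log h|$, then no coarse space of dimension $o(H^{-1}h^{1-d})$ lets the uncorrected iteration halve every error in a bounded number of steps.
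\end{abstract}

\noindent\textbf{AMS subject classifications:} 65F08, 65F10, 65N55

\noindent\textbf{Key words:} Helmholtz equation, hybrid Schwarz preconditioner, minimal overlap, edge multiscale space, GMRES

\section{Introduction}

Finite element discretizations of the Helmholtz equation with a large wavenumber $k$ give large indefinite systems, and Schwarz methods are among the main tools for solving them in parallel. Two quantities govern much of their cost. The overlap $\delta$ determines how much data neighbouring subdomains share, and the dimension of the coarse space determines the size of the global problem. One would like $\delta$ to equal the mesh size $h$ and the coarse space to be small at the same time.

The one-level RAS-imp method was analyzed in \cite{GGGLS,GGS}, and several two-level methods now have a wavenumber-explicit theory. Hu and Li \cite{HL} observed that the error left by RAS-imp is a weighted sum of local Helmholtz harmonic functions, and approximated these by local eigenfunctions. Exponential convergence with oversampling was proved in \cite{MASZ}, and coarse spaces from the localized orthogonal decomposition were treated in \cite{LXZZ}. Both of these works take the overlap proportional to the subdomain size $H$. The theory of \cite{GS,GST} covers piecewise polynomial coarse spaces, with subdomains of about one wavelength.

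Our starting point is the edge multiscale hybrid Schwarz method of Fu, Gong, Li and Wang \cite{FGLW}. Its coarse space, taken from \cite{FLCG}, is generated by harmonic extensions of piecewise linear data with $2^\ell$ intervals on each edge. The main theorem of \cite{FGLW} states that $\|I-\Bh A\|\le\frac12$ if
\begin{equation}\label{eq:old}
hk^2\lesssim1,\quad kH\lesssim1,\quad kH^2\lesssim\delta,\quad
2^{\ell/2}\gtrsim \frac H\delta\,(kH)^{-3/2}(kh)^{-1/2}(k\delta)^{-1}.
\end{equation}
The choice $\delta=h$ is allowed, but it forces $2^\ell\gtrsim(H/h)^2$, while an edge carries only about $H/h$ nodes. The two sequels do not close this gap. The discrete analysis in \cite{FGLW2} reaches a coarse dimension of about $\min\{k^{3d-2},k^{-1/2}h^{-d}\}$ with an overlap of one coarse element. In \cite{FGLL}, a modified impedance parameter gives the bound $C2^{-\ell}(H/\delta)(H/h)^{1/2}$ for small $kH$ and $k^2h$. For $\delta=h$ this bound is below one only if $2^\ell\gtrsim(H/h)^{3/2}$. Thus these results leave open whether the hybrid method converges with minimal overlap when the coarse dimension is much smaller than the number $H^{-1}h^{1-d}$ of interface nodes.

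We answer this question for constant coefficients, multilinear elements on a uniform grid of $(0,1)^d$, and cubic subdomains. This setting includes cross points, but it is narrower than the convex polytopes and quasi-uniform triangulations of \cite{FGLW}. We keep RAS-imp and the hybrid combination unchanged. In the coarse space, we replace the linear edge data by polynomials of degree $O(|\log h|)$ on a graded partition, and we extend them harmonically across the overlap as well as into the subdomains. We assume that these extensions are well defined, which excludes at most finitely many $k$ on a given grid. The conditions \eqref{eq:old} are then replaced by
\[
48\,kH\le2^\ell\le H/\delta,\qquad 4\delta\le H\le\tfrac12 .
\]
In particular, the subdomains may be many wavelengths wide. Theorem \ref{thm:main} shows that the fixed-point iteration converges with asymptotic factor at most $\exp(-c2^\ell\delta/H)$, and that GMRES needs $O((k\delta)^{-1/3}|\log h|)$ steps. Theorem \ref{thm:face} recovers the uniform contraction factor $\frac12$ by adding a local face correction. For example, let $\delta=h\simeq k^{-3/2}$. Then the coarse dimension is $O(k^{d-1}/H)$ as soon as $H\ge k^{-1}\log^2k$ for $d=2$, or $H\ge k^{-1/2}\log k$ for $d=3$. Minimal overlap and a coarse dimension of order at most $k^d$, the two cases considered separately in \cite{FGLW}, are thus achieved together. Theorem \ref{thm:lower} shows that, for small $kh$ and $H/h\gg|\log h|$, no coarse space of dimension $o(H^{-1}h^{1-d})$ yields such a contraction with RAS-imp alone.

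The proof follows the residual and does not use the Schatz argument. After a coarse solve, the part of the residual that affects the next step lies on the subdomain boundaries, away from the cross points, and has many vanishing moments. It therefore generates only evanescent waves, and the iteration decouples face by face up to an exponentially small error. Several ingredients are known. The Fourier calculation for two half-spaces is classical; see \cite{GZ}. Coarse spaces for RAS obtained by harmonic extension from the overlap appear in \cite{GHS,GL}, and two-level methods posed on the subdomain boundaries in \cite{CV}. Localization by vanishing moments is the principle behind \cite{BCR}, and logarithmic degrees are used against pollution in \cite{MS}. The face correction is related to Fourier interface preconditioners \cite{Chan} and to Aitken--Schwarz acceleration \cite{GT}. The use of Faber polynomials for GMRES follows \cite{Beck}.

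Section \ref{sec:fem} introduces the discrete problem and Section \ref{sec:schwarz} the Schwarz method. The coarse space and the face correction are constructed in Section \ref{sec:coarse}. Convergence is proved in Section \ref{sec:conv} and the lower bound in Section \ref{sec:lower}. We write
\[
\|v\|_V^2:=\|\nabla v\|_{L^2(\Omega)}^2+k^2\|v\|_{L^2(\Omega)}^2 .
\]
For nodal vectors, $\langle u,v\rangle=\sum_zu(z)\overline{v(z)}$ and $\|\cdot\|$ is the Euclidean norm. The same symbols denote the induced operator norms. Distances between nodes, and lengths of position and frequency vectors, are taken in the maximum norm. The positive constants $c,C,\nu$, and those implicit in $\lesssim$ and $\simeq$, depend only on $d$ and may change from line to line.

\section{The Helmholtz equation and its finite element approximation}\label{sec:fem}

Let $\Omega=(0,1)^d$ with $d\in\{2,3\}$, and let $k\ge1$. The problem
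\[
-\Delta u-k^2u=f\ \text{ in }\Omega,\qquad \partial_nu+\ii ku=g\ \text{ on }\partial\Omega
\]
has the sesquilinear form $a_\Omega$, where for a box $D$
\[
a_D(u,v):=\int_D(\nabla u\cdot\nabla\bar v-k^2u\bar v)\,\mathrm dx+\ii k\int_{\partial D}u\bar v\,\mathrm ds .
\]
Let $V_h$ be the space of continuous multilinear functions on the uniform grid of size $h=1/n$, and suppose that $\kappa:=kh\le1$. Note that $\kappa\ge1/n$. We identify functions with their nodal vectors, and we measure the positions of nodes in units of $h$.

Define the matrix $A_D$ by $\langle A_Du,v\rangle=h^{2-d}a_D(u,v)$, and set $A:=A_\Omega$. These matrices are complex symmetric, have bounded entries, and couple only nodes at distance at most one. The discrete problem is $Au_h=F_h$. Since
\[
\kappa\|v\|\lesssim h^{1-d/2}\|v\|_V\lesssim\|v\|,
\]
the two operator norms differ by a factor of at most $Cn$. A crude stability bound will be enough.

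\begin{theorem}[Polynomial stability]\label{thm:stab}
For every box $D\subset\Omega$ made of grid cells, $A_D$ is invertible and $\|A_D^{-1}\|\lesssim n^5$.
\end{theorem}

\begin{proof}
Let $A_Du=f$, and let $u_\partial$ be the vector of boundary values of $u$. The imaginary part of $\langle A_Du,u\rangle=\langle f,u\rangle$ gives
\begin{equation}\label{eq:bdry}
\|u_\partial\|^2\lesssim n\|f\|\,\|u\|.
\end{equation}
Move the impedance term to the right-hand side. This gives a Neumann problem with a load $f'$ satisfying $\|f'\|\lesssim\|f\|+\|u_\partial\|$. In the first $d-1$ variables, expand in the generalized eigenvectors of the Neumann stiffness and mass matrices. The mass matrix is uniformly well conditioned, so the expansion preserves norms up to constants. An eigenvalue $\Lambda\ge0$ leads to a one-dimensional Neumann problem with the element matrix
\begin{equation}\label{eq:elem}
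\begin{pmatrix}\alpha&-\beta\\-\beta&\alpha\end{pmatrix},\qquad
\alpha=1+\frac\tau3,\quad\beta=1-\frac\tau6,
\end{equation}
where $\tau=\Lambda-\kappa^2\ge-1$.

If $\tau\ge n^{-2}$, the assembled matrix is bounded below by $cn^{-2}$. Otherwise $\beta\ge\frac56$ and $\xi:=\alpha/\beta\in[0,1+n^{-2}]$. The coefficients of the mode then satisfy $u_1=\xi u_0-f_0'/\beta$ and $u_{y+1}=2\xi u_y-u_{y-1}-f'_y/\beta$. In terms of the Chebyshev polynomials,
\[
u_y=T_y(\xi)u_0-\beta^{-1}\sum_{l<y}U_{y-1-l}(\xi)f'_l ,
\]
and $|T_y(\xi)|\lesssim1$, $|U_y(\xi)|\lesssim n$ for $y\le n$. Summing over all modes, we get $\|u\|\lesssim n^2(\|u_\partial\|+\|f\|)$. Now use \eqref{eq:bdry} and Young's inequality.
\end{proof}

\section{The hybrid Schwarz method}\label{sec:schwarz}

Partition $\overline\Omega$ into closed cubes $K_i$ of side $H=Mh\le\frac12$. A \emph{face} always means a common face of two such cubes, which is an edge if $d=2$. Let $\delta=mh$ with an integer $m\ge1$ and $4m\le M$. The subdomain $\Omega_i$ is obtained by adding $m$ layers of cells to $K_i$ within $\Omega$. We use any nodal partition of unity with
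\begin{equation}\label{eq:pou}
\chi_i\ge0,\qquad\sum_i\chi_i=1,\qquad\chi_i(z)=0\ \text{ if }\dist(z,K_i)\ge m .
\end{equation}
Let $\cS$ be the set of nodes at distance at most $m$ from some face.

\subsection{RAS-imp preconditioner}

Let $A_i:=A_{\Omega_i}$, and let $R_i$ be the restriction to the nodes of $\overline\Omega_i$. The one-level preconditioner and its error operator are
\begin{equation}\label{eq:E}
\Bras:=\sum_iR_i^T\chi_iA_i^{-1}R_i,\qquad
E:=I-\Bras A=\sum_iR_i^T\chi_iA_i^{-1}N_i,
\end{equation}
where $N_i:=A_iR_i-R_iA$. Theorem \ref{thm:stab} gives $\|E\|\lesssim n^5$.

\begin{lemma}\label{lem:support}
The vector $N_iv$ depends only on the values of $v$ at the nodes at distance $m$ or $m+1$ from $K_i$. For every $v\in V_h$, the residual $AEv$ is supported in $\cS$.
\end{lemma}

\begin{proof}
In $N_i$, the contributions of the cells of $\Omega_i$ and of $\partial\Omega_i\cap\partial\Omega$ cancel. What remains comes from the artificial boundary and from the exterior cells that touch it. This proves the first claim, and shows that $N_iv$ is supported at distance $m$ from $K_i$.

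Let $z\in K_i$ be a node outside $\cS$. By \eqref{eq:pou}, $\chi_i=1$ at $z$ and at all its neighbours. Hence $(AEv)(z)=(N_iv)(z)=0$.
\end{proof}

\subsection{The hybrid preconditioner}

Given a coarse space $V_{h,0}\subset V_h$, the coarse solver $B_0$ is defined by
\begin{equation}\label{eq:coarseproblem}
B_0r\in V_{h,0},\qquad\langle AB_0r,v_0\rangle=\langle r,v_0\rangle\quad\forall v_0\in V_{h,0}.
\end{equation}
Put $Q_0:=B_0A$. As in \cite{HL,FGLW}, the hybrid preconditioner and its error operator are
\[
\Bh:=\Bras+B_0(I-A\Bras),\qquad \Eh:=I-\Bh A=(I-Q_0)E .
\]

\subsection{RAS-imp near a single face}

Fix a face $F$ between two cubes $K_-$ and $K_+$. Choose coordinates $(x,y)\in\mathbb Z^{d-1}\times\mathbb Z$ with $F\subset\{y=0\}$ and $K_\pm\subset\{\pm y\ge0\}$. Let $A^\infty$ be the Helmholtz matrix on the whole lattice. Let $A_\pm^\infty$ and $N^\infty_\pm$ be the analogues of $A_\pm$ and $N_\pm$ for the half-spaces $\{\pm y\ge-m\}$.

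We use the tangential Fourier transform $\hat v(\theta,y)=\sum_xv(x,y)e^{-\ii\theta\cdot x}$, $\theta\in[-\pi,\pi]^{d-1}$. Each layer of cells then contributes $\gamma$ times the matrix \eqref{eq:elem}, and an impedance boundary contributes $\ii\kappa\gamma$, where
\[
\gamma(\theta)=\prod_{r=1}^{d-1}\frac{2+\cos\theta_r}3,\qquad
\tau(\theta)=\sum_{r=1}^{d-1}\frac{6(1-\cos\theta_r)}{2+\cos\theta_r}-\kappa^2 .
\]
For $|\theta|\ge4\kappa$ we have $|\theta|^2/3\le\tau\lesssim|\theta|^2$, and we set
\[
\lambda:=\sqrt{\alpha^2-\beta^2}=\sqrt{\tau(1+\tau/12)},\qquad
\mu:=\frac\beta{\alpha+\lambda},\qquad
\zeta:=\frac{\lambda-\ii\kappa}{\lambda+\ii\kappa},\qquad
\rho:=\zeta\mu^{2m}.
\]
Then $2\kappa\le\lambda\simeq|\theta|$, and direct computation gives
\begin{equation}\label{eq:ident}
2\alpha\mu=\beta(1+\mu^2),\qquad\alpha-\beta\mu=\lambda,\qquad
\mu^2=\frac{\alpha-\lambda}{\alpha+\lambda}\le e^{-c|\theta|}.
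\end{equation}
By the first two identities, $\mu^{|y|}/(2\lambda\gamma)$ is a fundamental solution of the transformed operator $A^\infty$.

Let $p\ge2$ be an integer and $4\kappa\le\omega\le1$. An \emph{$\omega$-cutoff} is a periodic function $\phi$ with values in $[0,1]$ that vanishes for $|\theta|\le\omega$ and satisfies $|\partial_{\theta_r}^l\phi|\le(2p/\omega)^l$ for $l\le p$. Such functions come from a standard construction \cite[Section 1.4]{Hor}. Given a set $\Theta\subset\{|\theta|\ge2\omega\}$, convolve the indicator of its $\omega/2$-neighbourhood with $p$ normalized indicators of centred cubes of side $\omega/p$. The result is an $\omega$-cutoff that equals one on $\Theta$ and vanishes at distance $\omega$ or more from $\Theta$.

\begin{lemma}[Decay of evanescent fields]\label{lem:decay}
There is a constant $C_0$, depending only on $d$, with the following property. Let $\phi$ be an $\omega$-cutoff, let $a,l\ge0$ be integers, and let $\hat\psi=\phi\,\zeta^l\mu^a/(2\lambda\gamma)$. Then
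\[
|\psi(x)|\le C^{l+1}\omega^{-1}\min\Big\{e^{-c\omega a},\Big(\frac{C_0p}{2\omega|x|}\Big)^p\Big\},
\]
and the minimum is at most $2^{-p}$ whenever $\max\{|x|,a\}\ge C_0p/\omega$.
\end{lemma}

\begin{proof}
Let $\xi$ be real with $|\xi|\ge\omega$, and let $\theta$ be complex with $|\theta-\xi|\le c_1\omega$. Then $|\tau(\theta)-\tau(\xi)|\lesssim c_1\omega|\xi|\lesssim c_1\tau(\xi)$. Fix $c_1$ so small that $|\arg\tau|\le\pi/6$, $|\tau|\simeq|\xi|^2$ and $|\gamma|\simeq1$ at all such $\theta$.

The symbols are holomorphic there. The arguments of $\lambda$ and $\alpha$ lie in $[-\pi/6,\pi/6]$, with $|\lambda|\simeq|\xi|$ and $|\alpha|\simeq1$. Hence $|\zeta|\lesssim1$ and
\[
|\mu|^2=\frac{|1-\lambda/\alpha|}{|1+\lambda/\alpha|}\le e^{-c|\xi|}.
\]
So $\zeta^l\mu^a/(2\lambda\gamma)$ is bounded by $C^{l+1}\omega^{-1}e^{-c\omega a}$, which gives the first bound. Cauchy's estimates and the Leibniz rule yield
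\[
|\partial_{\theta_r}^p\hat\psi|\le C^{l+1}\omega^{-1}\big((2+c_1^{-1})p/\omega\big)^p .
\]
Integrating by parts $p$ times in the direction of the largest component of $x$ gives the second bound. Finally, take $C_0$ large enough.
\end{proof}

We say that a set $\cB$ of nodes is \emph{attached to $F$} if every $(x,y)\in\cB$ satisfies
\[
x\in F,\qquad\dist(x,\partial F)\ge m+3,\qquad|y|\le M-m-3 .
\]
Such a set has distance at least $m+3$ from $\partial\Omega$, from all other faces, and from all cubes other than $K_\pm$. We write $1_\cB$ for its indicator. By Lemma \ref{lem:support},
\begin{equation}\label{eq:Eb}
Eb=0\quad\text{if $b$ is supported in }\cB\cap\{|y|<m\}.
\end{equation}

\begin{lemma}[Reduction to two half-spaces]\label{lem:transfer}
Let $u$ be a lattice function whose transform is bounded, vanishes for $|\theta|<4\kappa$, and satisfies $\hat u(\theta,\pm(m+y))=\mu^y\hat u(\theta,\pm m)$ for $y\ge0$. Define $w_\pm$ on $\{\pm y\ge-m\}$ by
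\begin{equation}\label{eq:w}
\hat w_\pm(\theta,y):=-\zeta\mu^{m\pm y}\,\hat u(\theta,\mp m).
\end{equation}
If $\cB$ is attached to $F$ and $|u|,|w_\pm|\le\epsilon$ outside $\cB$, then
\[
\|E(1_\cB u)-1_\cB(\chi_+w_++\chi_-w_-)\|\lesssim n^7\epsilon .
\]
On $\cB\cap\{\pm y\ge m\}$ the sum in parentheses equals $w_\pm$, and $\hat w_\pm(\theta,\pm m)=-\rho\,\hat u(\theta,\mp m)$.
\end{lemma}

\begin{proof}
We first check that $A^\infty_-w_-=N_-^\infty u$. Both sides vanish for $y<m$. At $y=m$, by \eqref{eq:ident}, their transforms are
\[
\gamma(\lambda+\ii\kappa)\hat w_-(\theta,m)\qquad\text{and}\qquad\gamma(\ii\kappa-\lambda)\hat u(\theta,m),
\]
which agree. The same holds for the other half-space.

On vectors supported in $\cB$, the matrices $A_\pm,N_\pm$ act as $A_\pm^\infty,N_\pm^\infty$, and every other $N_i$ vanishes. Thus each entry of $A_\pm(1_\cB w_\pm)-N_\pm(1_\cB u)$ is $O(\epsilon)$. There are $O(n^3)$ entries, so Theorem \ref{thm:stab} and \eqref{eq:E} give the estimate. The last sentence follows from \eqref{eq:pou} and \eqref{eq:w}.
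\end{proof}

\section{Coarse space}\label{sec:coarse}

The coarse space depends on a level $\ell\in\mathbb N_0$ and an integer $p\ge\log n$.

\begin{assumption}\label{ass}
The level satisfies $48\,kH\le2^\ell\le H/\delta$, and the principal submatrix of $A$ on the nodes outside $\cS$ is invertible.
\end{assumption}

An admissible level exists whenever $k\delta\le1/96$. The submatrix consists of one Dirichlet problem inside each $K_i$, with the impedance condition kept on $\partial\Omega$. It is invertible for $kH\le1$ by the Poincar\'e inequality. On a given grid it is invertible for all but finitely many $k$, since its determinant is a nonzero polynomial in $k$. None of our estimates depends on the distance to the exceptional values.

We put $\vartheta:=2^\ell/(12M)$. Assumption \ref{ass} gives $4\kappa\le\vartheta$ and $m\vartheta\le\frac1{12}$.

\subsection{Graded edge spaces}

Identify the nodes of a face $F$ with $\{0,\dots,M\}^{d-1}$. Consider the dyadic blocks
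\[
q=n_qa+\{0,\dots,n_q-1\}^{d-1},\qquad a\in\mathbb Z^{d-1},\quad n_q=2^lp,\quad l\in\mathbb N_0,\quad 2^l\le2^{-\ell}M .
\]
Call a block admissible if $q\subset F$ and
\begin{equation}\label{eq:whitney}
\dist(q,\partial F)\ge m+(12C_0+4)n_q .
\end{equation}
The maximal admissible blocks are disjoint, and we call them \emph{patches}. Each patch $q$ has two copies $q^\pm:=q\times\{\pm m\}$, which lie on $\partial\Omega_\mp$. Taking the union over all patches of all faces, we define
\[
\cM:=\bigcup_qq\times\{|y|<m\},\qquad\Sigma:=\cS\setminus\cM .
\]

The \emph{edge space} $Y$ consists of all vectors on $\Sigma$ whose restriction to each $q^\pm$ is a polynomial of total degree less than $p$. At the other nodes of $\Sigma$, which lie near the boundaries of the faces, the values are unrestricted. Let $Z$ be the orthogonal complement of $Y$ in $\mathbb C^\Sigma$, with its elements extended by zero. They are supported on the sets $q^\pm$ and are orthogonal to the polynomials of degree less than $p$ on each of them.

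\subsection{Coarse space}

Let $A_\cM$ be the principal submatrix of $A$ on $\cM$. A function with nodal values in $\cM$ is a sum of disjointly supported pieces, each lying in a slab of width $2m$. Since $\kappa m\le1/48$, the Poincar\'e inequality shows that $A_\cM$ is positive definite, with $\|A_\cM^{-1}\|\lesssim m^2$.

No node of $\cM$ has a neighbour outside $\cS$. Hence, under Assumption \ref{ass}, every $\psi\in\mathbb C^\Sigma$ has a unique Helmholtz harmonic extension $v=\mathcal L^{-1}\psi$, defined by $v=\psi$ on $\Sigma$ and $Av=0$ off $\Sigma$. It is computed by independent solves in the cubes and in the overlap slabs. The coarse space is
\begin{equation}\label{eq:V0}
V_{h,0}:=\mathcal L^{-1}(Y).
\end{equation}

\begin{proposition}[Dimension of the coarse space]\label{prop:dim}
There holds
\[
\dim V_{h,0}\lesssim\begin{cases}H^{-2}\big(2^\ell+(m+p)^2\big),&d=2,\\[2pt]
H^{-3}\big(4^\ell+m(m+p)H/h\big),&d=3.\end{cases}
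\]
\end{proposition}

\begin{proof}
There are at most $dH^{-d}$ faces, and each patch contributes at most $2p^{d-1}$ basis functions. On one face there are $O((2^\ell/p)^{d-1})$ patches of the largest allowed size.

A smaller patch has an inadmissible parent, so it lies at a distance between $m$ and $m+Cn_q$ from $\partial F$. There are therefore $O((M/n_q)^{d-2})$ patches of each smaller size. The number of sizes is $O(\log n)=O(p)$. So the smaller patches contribute $O(p^2)$ functions if $d=2$, and $O(pM)$ if $d=3$.

Finally, every node of $F$ at distance at least $m+(12C_0+5)p$ from $\partial F$ lies in a patch. This leaves $O(m(m+p)M^{d-2})$ unrestricted nodes per face.
\end{proof}

\subsection{Face correction}

Let $G$ be the real and even lattice function with
\[
\hat G(\theta,y)=1_{\{|\theta|\ge\vartheta\}}\,\frac{\mu^{|y|}}{2\lambda\gamma}.
\]
Define $\cG:\mathbb C^\cS\to\mathbb C^\Sigma$ as follows. If $z\in q^\pm$ for a patch $q$ of the face $F$, then, in the coordinates of $F$,
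\[
(\cG r)(z):=\sum_{z'\in F\times[-m,m]}G(z-z')\,r(z').
\]
At all other nodes, $(\cG r)(z):=0$. The face correction is
\[
B_\Gamma r:=A_\cM^{-1}(r|_\cM)+\mathcal L^{-1}\cG(r|_\cS),
\]
where the first term is extended by zero. For $\delta=h$, once $G$ is tabulated, $\cG$ costs $O(M^{d-1}\log M)$ operations per face by the fast Fourier transform. The remaining work consists of local solves.

Applying $\Bras$, $B_\Gamma$ and $B_0$ in turn to the current residual defines a preconditioner $\widetilde B_{\rm hybrid}$, with
\begin{equation}\label{eq:tilde}
I-\widetilde B_{\rm hybrid}A=(I-Q_0)(I-B_\Gamma A)E .
\end{equation}

\section{Convergence analysis}\label{sec:conv}

We first compare the fields generated by loads in $Z$ with the half-space model. We then show that the hybrid iteration reduces to an iteration on $Z$, and estimate the latter. Throughout this section Assumption \ref{ass} holds, and
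\begin{equation}\label{eq:p}
p\ge C_*\log(1/h)
\end{equation}
for a sufficiently large constant $C_*$ depending only on $d$. The letter $\varepsilon$ denotes a quantity of the form $Cn^\nu2^{-p}$, where $C$ and $\nu$ are independent of $C_*$ and may change at each occurrence. By choosing $C_*$ we can make $\varepsilon$ smaller than any fixed power of $1/n$.

For $s\in Z$, let $\hat s_F(\theta)\in\mathbb C^2$ collect the transforms of the parts of $s$ on the sets $q^+$ and $q^-$ of the face $F$. Put
\[
J:=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\mathsf G(\theta):=\frac{I+\mu^{2m}J}{2\lambda\gamma}.
\]
With $\mathrm d\theta$ normalized to have total mass one, define on $Z$
\[
(s,t)_*:=\sum_F\int_{|\theta|\ge\vartheta}\hat t_F^{\,*}\,\mathsf G\,\hat s_F\,\mathrm d\theta,\qquad
e_*(s,t):=-\sum_F\int_{|\theta|\ge\vartheta}\rho\;\hat t_F^{\,*}J\,\mathsf G\,\hat s_F\,\mathrm d\theta .
\]

\begin{lemma}[Localization]\label{lem:loc}
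The form $(\cdot,\cdot)_*$ is an inner product on $Z$, and its norm satisfies $\|s\|^2\lesssim\|s\|_*^2\lesssim n\|s\|^2$. For all $s,t\in Z$,
\begin{align}
\|(A^{-1}s)|_\cS-\cG^Ts\|&\le\varepsilon\|s\|,\label{eq:loc1}\\
|\langle A^{-1}s,t\rangle-(s,t)_*|&\le\varepsilon\|s\|\,\|t\|,\label{eq:loc2}\\
|\langle EA^{-1}s,t\rangle-e_*(s,t)|&\le\varepsilon\|s\|\,\|t\|.\label{eq:loc3}
\end{align}
\end{lemma}

\begin{proof}
There are $O(n^d)$ patches. It therefore suffices to prove \eqref{eq:loc1}--\eqref{eq:loc3} when $s$ consists of two parts $s_\pm$ on the copies of a single patch $q\subset F$. Put $\omega:=p/(12n_q)$, so that $\vartheta\le\omega\le\frac1{12}$.

Let $x_q$ be the centre of $q$. For $x\in q$ and $|\theta|\le2\omega$ we have $|\theta\cdot(x-x_q)|\le p/6$. The vanishing moments and Taylor's theorem give
\begin{equation}\label{eq:moments}
|\hat s_\pm(\theta)|\le\frac{(p/6)^p}{p!}\|s\|_{\ell^1}\le2^{-p}\|s\|_{\ell^1}\qquad\text{for }|\theta|\le2\omega .
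\end{equation}
Take an $\omega$-cutoff $\phi$ equal to one for $|\theta|\ge2\omega$, and define
\[
\hat u(\theta,y):=\phi\,\frac{\mu^{|y-m|}\hat s_++\mu^{|y+m|}\hat s_-}{2\lambda\gamma}.
\]
The transform of $A^\infty u$ is $\phi\hat s$. By \eqref{eq:moments} and $\lambda\ge2/n$,
\begin{equation}\label{eq:pointwise}
|A^\infty u-s|+|u-G*s|\le\varepsilon\|s\|\quad\text{at every lattice point.}
\end{equation}

Let $\cB$ be the set of nodes within distance $12C_0n_q=C_0p/\omega$ of $q\times[-m,m]$. It is attached to $F$, by \eqref{eq:whitney} and $M\ge2\dist(q,\partial F)$. Lemma \ref{lem:decay} shows that $u$ and the functions $w_\pm$ of \eqref{eq:w} are bounded by $\varepsilon\|s\|$ outside $\cB$. Since $A(1_\cB u)=A^\infty(1_\cB u)$, we obtain $\|A(1_\cB u)-s\|\le\varepsilon\|s\|$. Theorem \ref{thm:stab} then yields
\begin{equation}\label{eq:trunc}
\|A^{-1}s-1_\cB u\|\le\varepsilon\|s\|.
\end{equation}

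The vector $\cG^Ts$ equals $G*s$ on $F\times[-m,m]$ and vanishes elsewhere. Moreover, $\cB\cap\cS\subset F\times[-m,m]$. Thus \eqref{eq:pointwise}, \eqref{eq:trunc} and the smallness of $u$ outside $\cB$ prove \eqref{eq:loc1}. By \eqref{eq:whitney}, the set $F\times[-m,m]$ meets no copy of a patch of another face. So Parseval's identity gives $\langle\cG^Ts,t\rangle=(s,t)_*$, which proves \eqref{eq:loc2}.

Next, \eqref{eq:trunc} and Lemma \ref{lem:transfer} show that, up to $\varepsilon\|s\|\|t\|$, the number $\langle EA^{-1}s,t\rangle$ is the pairing of $(w_+(\cdot,m),w_-(\cdot,-m))$ with the part of $t$ belonging to $F$. This pair of functions has the transform $-\phi\rho J\mathsf G\hat s_F$. By \eqref{eq:moments}, replacing $\phi$ by $1_{\{|\theta|\ge\vartheta\}}$ changes the pairing by at most $\varepsilon\|s\|\|t\|$. This proves \eqref{eq:loc3}.

Finally, let $s\in Z$ be arbitrary. The eigenvalues of $\mathsf G$ are at most $1/(\lambda\gamma)\lesssim n$, and at least
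\[
\frac{1-\mu^2}{2\lambda\gamma}=\frac1{(\alpha+\lambda)\gamma}\gtrsim1 .
\]
By \eqref{eq:moments}, the frequencies $|\theta|<\vartheta$ contribute at most $\varepsilon\|s\|^2$ to $\|s\|^2$. The norm equivalence follows.
\end{proof}

In particular, $\re\langle A^{-1}s,s\rangle\gtrsim\|s\|^2$ on $Z$. So each $v\in V_h$ determines a unique $\Phi v\in Z$ with
\begin{equation}\label{eq:Phi}
\langle A^{-1}\Phi v,t\rangle=\langle v,t\rangle\quad\forall t\in Z,
\qquad\text{and}\qquad
\|\Phi v\|\lesssim\sup_{t\in Z,\ \|t\|\le1}|\langle v,t\rangle| .
\end{equation}

\begin{lemma}[The coarse correction]\label{lem:coarse}
The coarse problem \eqref{eq:coarseproblem} is uniquely solvable. If $Av$ is supported in $\cS$, then
\[
(I-Q_0)v=A^{-1}\Phi v+b,\qquad b:=A_\cM^{-1}\big((Av)|_\cM\big).
\]
\end{lemma}

\begin{proof}
Suppose that $u_0\in V_{h,0}$ and that $Au_0$ is orthogonal to $V_{h,0}$. Then $s:=Au_0$ is supported in $\Sigma$ and orthogonal to $Y$, so $s\in Z$. Since $u_0|_\Sigma\in Y$, we have $\langle A^{-1}s,s\rangle=\langle u_0,s\rangle=0$. Hence $s=0$ and $u_0=0$, which proves unique solvability.

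The matrix $A$ is symmetric, and its rows indexed by $\cM$ are real. Therefore $\langle Ab,v_0\rangle=\langle b,Av_0\rangle=0$ for $v_0\in V_{h,0}$, that is, $Q_0b=0$. The vector $A(v-b)$ is supported in $\Sigma$. So is $s:=A(I-Q_0)(v-b)$, and Galerkin orthogonality gives $s\in Z$. Both $b$ and $V_{h,0}$ are orthogonal to $Z$. Hence $\langle A^{-1}s,t\rangle=\langle v,t\rangle$ for all $t\in Z$, and $s=\Phi v$.
\end{proof}

By Lemmas \ref{lem:support} and \ref{lem:coarse}, $\Eh v=A^{-1}\Phi Ev+b$ with $b$ supported in $\cM$, and $\|\Eh\|\lesssim n^{10}$. By \eqref{eq:Eb}, $\Eh b=0$. Define
\[
T:=\Phi EA^{-1}|_Z:Z\to Z .
\]
Induction gives $\Eh^{j+2}=\Eh A^{-1}T^j\Phi E$ for $j\ge0$. Consequently, for every polynomial $P$,
\begin{equation}\label{eq:reduction}
\|\Eh^2P(\Eh)\|+\|\Eh^2P(\Eh)\|_V\le Cn^\nu\|P(T)\|_* .
\end{equation}
If there are no patches, then $Z=\{0\}$ and both sides vanish.

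\begin{proposition}[Estimates for $T$]\label{prop:T}
There holds $\|T\|_*\le\exp(-c2^\ell\delta/H)$. For every $j\ge0$ there is a polynomial $P$ of degree at most $2j$ with $P(1)=1$ and
\[
\|P(T)\|_*\le Cn\exp\Big(-cj\big(2^\ell\delta/H+\sqrt{k\delta}\,\big)^{2/3}\Big).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the norm.} Define $T_*:Z\to Z$ by $(T_*s,t)_*=e_*(s,t)$. By definition, $\langle A^{-1}Ts,t\rangle=\langle EA^{-1}s,t\rangle$ for $s,t\in Z$, and $\|T\|\lesssim n^{10}$. Lemma \ref{lem:loc} therefore gives
\begin{equation}\label{eq:pert}
\|T-T_*\|_*\le\varepsilon .
\end{equation}
The unitary matrix $J$ commutes with $\mathsf G$. By the Cauchy--Schwarz inequality and \eqref{eq:ident},
\[
\|T_*\|_*\le\max_{|\theta|\ge\vartheta}|\rho|\le e^{-cm\vartheta}.
\]
Since $12m\vartheta=2^\ell\delta/H\in[1/n,1]$, the perturbation \eqref{eq:pert} is absorbed by decreasing $c$.

\emph{Step 2: the resolvent.} For $|\theta|\ge\vartheta$, write $\rho=re^{-\ii\varphi}$ with $r=\mu^{2m}$ and $\varphi=2\arctan(\kappa/\lambda)\in(0,\pi/2)$. Since $\cos\varphi-\sin\varphi\le1-\varphi/2$,
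\[
1-\re\rho-\im\rho\ge\max\{1-r,\varphi/2\}\gtrsim\min\{1,m|\theta|\}+\frac\kappa{|\theta|}\gtrsim m\vartheta+\sqrt{m\kappa}.
\]
Put $\sigma:=c(2^\ell\delta/H+\sqrt{k\delta})$ with $c$ small, so that $c/n\le\sigma\le\frac12$. Then $\rho$ takes its values in the convex set
\[
\cD:=\{z\in\mathbb C:\ |z|\le1,\ \im z\le0\le\re z,\ \re z+\im z\le1-\sigma\}.
\]

Split $Z=Z_+\oplus Z_-$ into the loads with equal and with opposite values on the two copies of each patch. These subspaces are orthogonal for both $(\cdot,\cdot)_*$ and $e_*$, so $T_*$ leaves them invariant. For $0\ne s\in Z_\pm$, the quotient $(T_*s,s)_*/\|s\|_*^2$ is a weighted mean of $\mp\rho$, and thus lies in $\mp\cD$. It follows that
\[
\|(z-T_*)^{-1}\|_*\le1/\dist(z,\cD\cup-\cD).
\]
Let $r_0:=\sigma/100$, and let $U$ be the Euclidean $r_0$-neighbourhood of $\cD\cup-\cD$. By \eqref{eq:pert}, $\|(z-T)^{-1}\|_*\le2/r_0$ outside $U$. The set $U$ is the union of two bounded convex sets containing the origin, so its boundary has length $O(1)$. Cauchy's formula gives
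\begin{equation}\label{eq:cauchy}
\|P(T)\|_*\lesssim n\sup_U|P|\qquad\text{for every polynomial }P .
\end{equation}

\emph{Step 3: the polynomial.} Define
\[
W_0:=\{w:|w|\le1,\ \im w\le0\},\qquad W_1:=W_0\cap\{\re w+\im w\le1-\sigma\}.
\]
If $z=re^{-\ii\varphi}\in\cD$, then $r^2(\cos2\varphi-\sin2\varphi)$ is either nonpositive or at most $r(\cos\varphi-\sin\varphi)$. Hence $z^2\in W_1$. So squaring maps $U$ into the closed $3r_0$-neighbourhood $W$ of $W_1$. This set is convex, and $\dist(1,W)\ge\sigma/\sqrt2-3r_0\ge\frac23\sigma$.

Let $g_W$ be the Green function of the exterior of $W$ with pole at infinity. We claim that $g_W(1)\gtrsim\sigma^{2/3}$. The map $w\mapsto(-\ii(1-w)/(1+w))^{2/3}$, with the argument taken in $(0,3\pi/2)$, sends the exterior of $W_0$ conformally onto the upper half-plane. It sends $\infty$ to $e^{\ii\pi/3}$ and $1+t$ to $(t/(2+t))^{2/3}e^{\ii\pi/3}$. Thus $g_{W_0}(1+t)\gtrsim t^{2/3}$ for $0<t\le1$. Now $W\subset3\ii r_0+(1+6r_0)W_0$, and the point $w_*:=3\ii r_0+(1+6r_0)(1+\sigma/4)$ satisfies $|w_*-1|\le\sigma/2$. Harnack's inequality in the disc $|w-1|<\frac23\sigma$ and the monotonicity of Green functions give
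\[
g_W(1)\gtrsim g_W(w_*)\ge g_{W_0}(1+\sigma/4)\gtrsim\sigma^{2/3}.
\]

We now use \cite[Theorem 2]{KP}. For a compact convex set $W$ with exterior conformal map $\Psi$, it states that the Faber polynomials satisfy $|\mathcal F_j-\Psi^j|\le1$ on the boundary and in the exterior of $W$. Since $\log|\Psi|=g_W$, we get $|\mathcal F_j|\le2$ on $W$ and $|\mathcal F_j(1)|\ge e^{jg_W(1)}-1$. Take $P(z)=\mathcal F_j(z^2)/\mathcal F_j(1)$ if $e^{jg_W(1)}\ge3$, and $P=1$ otherwise. In both cases $\sup_U|P|\le3e^{-jg_W(1)}$, and \eqref{eq:cauchy} completes the proof.
\end{proof}

We can now state the main results. Both concern the Cartesian setting of Sections \ref{sec:fem} and \ref{sec:schwarz}, with the coarse space \eqref{eq:V0}.

\begin{theorem}[Convergence of the hybrid method]\label{thm:main}
Let Assumption \ref{ass} and \eqref{eq:p} hold. Then $\Bh$ is well defined, and for all $j\ge0$,
\[
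\|(I-\Bh A)^j\|_V\le Ch^{-\nu}\exp\big(-cj\,2^\ell\delta/H\big).
\]
The residuals $r_j$ of GMRES applied to $\Bh Au_h=\Bh F_h$ satisfy
\[
\|r_j\|\le Ch^{-\nu}\exp\Big(-cj\big[(k\delta)^{1/3}+(2^\ell\delta/H)^{2/3}\big]\Big)\|r_0\| .
\]
The same bound holds in $\|\cdot\|_V$ for GMRES in the corresponding inner product.
\end{theorem}

\begin{proof}
Lemma \ref{lem:coarse} shows that $\Bh$ is well defined. For $j<2$ both bounds hold after enlarging $C$ and $\nu$. For $j\ge2$, the first follows from \eqref{eq:reduction} with $P(z)=z^{j-2}$ and Proposition \ref{prop:T}. The minimization property of GMRES gives $\|r_j\|\le\|\Eh^2P(\Eh)\|\,\|r_0\|$ for every $P$ of degree at most $j-2$ with $P(1)=1$. Now apply \eqref{eq:reduction} and Proposition \ref{prop:T} with the index $\lfloor j/2\rfloor-1$.
\end{proof}

\begin{theorem}[Uniform contraction with the face correction]\label{thm:face}
Let Assumption \ref{ass} and \eqref{eq:p} hold. Then
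\[
\|I-\widetilde B_{\rm hybrid}A\|_V\le Ch^{-\nu}2^{-p}\le\tfrac12 .
\]
\end{theorem}

\begin{proof}
Let $v\in V_h$. The residual $r:=AEv$ is supported in $\cS$, and $\|r\|\lesssim n^5\|v\|$. Put
\[
v':=(I-B_\Gamma A)Ev=A^{-1}r-A_\cM^{-1}(r|_\cM)-\mathcal L^{-1}\cG r .
\]
Then $Av'$ is supported in $\Sigma$, so Lemma \ref{lem:coarse} gives $(I-Q_0)v'=A^{-1}\Phi v'$. For $t\in Z$, the symmetry of $A$ implies
\[
\langle v',t\rangle=\langle A^{-1}r-\cG r,t\rangle=\sum_{z\in\cS}r(z)\,\big(A^{-1}\bar t-\cG^T\bar t\,\big)(z).
\]
Since $\bar t\in Z$, estimate \eqref{eq:loc1} bounds the modulus of this sum by $\varepsilon\|r\|\|t\|$. By \eqref{eq:Phi} and Theorem \ref{thm:stab}, $\|A^{-1}\Phi v'\|\le\varepsilon\|v\|$. The claim follows from \eqref{eq:tilde} on passing to the $V$-norm.
\end{proof}

\begin{remark}[Minimal overlap]\label{rm:minimal}
Let $\delta=h$ and $kh\le1/96$, and take the smallest admissible $\ell$ and $p$. Then $2^\ell\simeq1+kH$, and Proposition \ref{prop:dim} gives
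\[
\dim V_{h,0}\lesssim\frac kH+\frac{|\log h|^2}{H^2}\quad(d=2),\qquad
\dim V_{h,0}\lesssim\frac{k^2}H+\frac{|\log h|}{H^2h}\quad(d=3).
\]
GMRES with $\Bh$ reaches a fixed tolerance in $O((kh)^{-1/3}|\log h|)$ steps, and the fixed-point iteration with $\widetilde B_{\rm hybrid}$ does so in $O(1)$ steps.

For $h\simeq k^{-3/2}$, the first count is $O(k^{1/6}\log k)$. On this mesh the coarse dimension is $O(k^d)$ if $H\ge k^{-1}\log k$ for $d=2$, or $H\ge k^{-3/4}(\log k)^{1/2}$ for $d=3$. If instead $H\simeq k^{-1}$, it is $O(k^2\log^2k)$ and $O(k^{7/2}\log k)$ respectively, against about $k^{5/2}$ and $k^4$ interface nodes.
\end{remark}

\section{A lower bound for arbitrary coarse spaces}\label{sec:lower}

The iteration count in Theorem \ref{thm:main} grows as $kh\to0$ when $\delta=h$ and the coarse space is small. We now show that no other small coarse space gives a contraction in a bounded number of steps, even with a fixed polynomial acceleration. Assumption \ref{ass} is not needed here. The choice $P(z)=z$ below corresponds to the conclusion of the main theorem of \cite{FGLW}.

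\begin{theorem}\label{thm:lower}
In the setting of Sections \ref{sec:fem} and \ref{sec:schwarz}, let $\delta=h$. For every $j\ge1$ there is $c_j>0$ with the following property. Suppose that $kh\le c_j$ and $h|\log h|\le c_jH$, and let $B_0$ be any matrix of rank at most $c_jH^{-1}h^{1-d}$. Then
\[
\big\|P\big((I-B_0A)E\big)\big\|_V>\tfrac12
\]
for every polynomial $P$ of degree at most $j$ with $P(1)=1$.
\end{theorem}

\begin{proof}
It suffices to prove a lower bound $c_0>0$ independent of $j$. Indeed, we can then apply it to $P^a$, where $a$ is a fixed integer with $2^{-a}<c_0$. Constants with the subscript $j$ depend only on $j$ and $d$.

\emph{Step 1: a band of frequencies.} Let $|P|_\infty:=\max_{[1/2,1]}|P|\ge1$. The coefficients of $P$ are bounded by $C_j|P|_\infty$. Hence there are $r_j>0$ and $z_0\in[\frac14,1-r_j]$ such that $|P(z)|\ge\frac12|P|_\infty$ for all complex $z$ with $|z-z_0|\le r_j$.

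For $\kappa=0$, the symbol $\rho=\mu^2$ passes continuously from $1$ to $0$ as $\theta$ runs from $0$ to $2\pi/3$ along the first axis. It therefore takes the value $z_0$ at some $\theta_0$, and $|\theta_0|$ is bounded below in terms of $j$. By uniform continuity in $(\theta,\kappa)$, there is an integer $L\ge4$, depending only on $j$, such that $\omega:=\pi/L$ satisfies $2\omega\le|\theta_0|-\omega$ and
\[
|P(\rho(\theta))|\ge\tfrac12|P|_\infty\qquad\text{for }|\theta-\theta_0|\le2\omega,
\]
provided that $c_j\le\omega/4$ is small enough. Let $p:=\lceil C'_j\log n\rceil$, with $C_j'$ chosen below. Let $\phi$ be an $\omega$-cutoff that equals one for $|\theta-\theta_0|\le\omega$ and vanishes for $|\theta-\theta_0|\ge2\omega$.

\emph{Step 2: a large space of errors.} Consider the faces perpendicular to the last coordinate axis. There are at least $H^{-d}/2$ of them. On each such face $F$, let $g_F$ be any vector supported at the nodes of $L\mathbb Z^{d-1}$ within distance $M/8$ of the centre of $F$. The families $g=(g_F)$ form a space of dimension at least $cL^{1-d}H^{-1}h^{1-d}$.

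Put $\hat f_F:=\phi\,\hat g_F/(2\lambda\gamma)$. Since $\hat g_F$ is $2\omega$-periodic, $\|g_F\|\le C_j\|f_F\|$. For $0\le l\le j$, define $u_{F,l}$ by $u_{F,l}(\cdot,0)=0$ and
\[
\hat u_{F,l}(\theta,\pm(1+y)):=\pm\rho^l\mu^y\hat f_F(\theta),\qquad y\ge0 .
\]
Let $\cB_F$ be the set of nodes within distance $M/4$ of the centre of $F$, and put $v:=\sum_F1_{\cB_F}u_{F,0}$. For small $c_j$ we have $M/8\ge C_0p/\omega+2$. The sets $\cB_F$ are then disjoint and attached to their faces.

By Lemma \ref{lem:decay}, the functions $u_{F,l}$ and the associated $w_\pm$ are bounded by $C_j2^{-p}\|g_F\|_{\ell^1}$ outside $\cB_F$. Applying Lemma \ref{lem:transfer} and \eqref{eq:Eb} repeatedly, we find for $l\le j$ that
\begin{equation}\label{eq:powers}
\Big\|E^lv-\sum_F1_{\cB_F}u_{F,l}-b_l\Big\|\le C_jn^{\nu_j}2^{-p}\|g\|,
\end{equation}
where $b_l$ is supported on the planes $y=0$ of the sets $\cB_F$. The decay in $|x|$ in Lemma \ref{lem:decay} gives the same bound for the $\ell^2$-norm of $u_{F,l}(\cdot,\pm1)$ outside $\cB_F$. These constants do not depend on $p$. We choose $C'_j$ so large that all such errors, even after multiplication by $C_j$, are absorbed in the two estimates below.

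\emph{Step 3: the norms.} The quantity $h^{2-d}\|v\|_V^2$ is equivalent to $\kappa^2\|v\|^2$ plus the sum of the squared differences of $v$ along grid edges. Since $|1-\mu|\lesssim|\theta|$ and $1-\mu^2\gtrsim|\theta|$, Parseval's identity gives
\[
h^{2-d}\|v\|_V^2\lesssim\sum_F\int\Big(1+\frac{|\theta|^2+(1-\mu)^2+\kappa^2}{1-\mu^2}\Big)|\hat f_F|^2\,\mathrm d\theta\lesssim\sum_F\|f_F\|^2 .
\]
By \eqref{eq:powers}, up to the errors above, the difference of $P(E)v$ between the planes $y=1$ and $y=-1$ of $\cB_F$ has the transform $2P(\rho)\hat f_F$. Therefore
\[
h^{2-d}\|P(E)v\|_V^2\gtrsim|P|_\infty^2\sum_F\|f_F\|^2 .
\]
The implied constants are independent of $j$. So $\|P(E)v\|_V\ge c_0\|v\|_V$, and $v\neq0$ if $g\ne0$.

Finally, the equations $B_0AE^lv=0$ for $l=1,\dots,j$ impose at most $j\operatorname{rank}B_0$ linear conditions on $g$. For small $c_j$ they have a solution $g\ne0$. For the corresponding $v$ we have $P((I-B_0A)E)v=P(E)v$, which proves the theorem.
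\end{proof}

\section{Conclusion}

On uniform Cartesian grids and away from local resonances, the hybrid Schwarz method with a graded edge multiscale space converges with minimal overlap, and the subdomains need not resolve the wavelength. A face correction makes the convergence uniform. In the regime of Theorem \ref{thm:lower}, RAS-imp alone can give a uniform contraction only if the coarse dimension is comparable to the number of interface nodes.

Several questions remain. The proofs use translation invariance near the faces, so they do not cover unstructured meshes or variable coefficients. We have not shown that the exponent $1/3$ is optimal. The constants are not optimized, and we report no computations. In three dimensions the coarse space contains all nodes near the edges of the cubes, and it would be useful to know whether this part can be compressed as well.

\end{document}
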